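# A Polynomial-Time Approximation Scheme for Steady-State Synthesis with Autonomous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiagent steady-state synthesis, $k$ agents move in an MDP without communicating, and every vertex must be occupied with at least a prescribed long-run frequency. The known efficient algorithm searches among memoryless profiles, which can miss an achievable objective by a constant.

We show that for every fixed $k$ and $\varepsilon>0$, a profile within $\varepsilon$ of the best *history-dependent* profile can be constructed in deterministic polynomial time. No assumption is made about mixing times or periodicity. The same holds for multiple mean-payoff objectives whenever the agents interact at a fixed number of vertices. If $k$ is part of the input, the approximation problem is NP-hard.

## 1 Introduction

A steady-state objective prescribes how often the vertices of a Markov decision process (MDP) are to be visited. For one agent, such objectives are solved by linear programming [Brázdil et al., 2014]. Jonáš, Kučera, Kůr, and Mačák [2025] introduced the problem for several autonomous agents, where simultaneous visits to a vertex count only once.

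They found that two agents already behave very differently from one. Memoryless profiles can miss an achievable objective by $1/9$, no fixed memory size approximates all achievable vectors, and the exact problem for bounded memory is NP-hard. Their algorithm therefore constructs only full memoryless profiles, and it comes with no approximation guarantee. This leaves open whether any efficient algorithm can compete with general profiles.

**Our contribution.** We answer this question affirmatively for every fixed number of agents.

***I. An approximation scheme.*** For fixed $k$ and $\varepsilon$, a polynomial-time algorithm either certifies that the objective is not achievable, or constructs a finite-memory profile missing it by at most $\varepsilon$ at every vertex (Theorem 1). Each agent needs polynomially many bits of memory and polynomial time per step.

***II. General objectives with sparse interaction.*** The scheme applies to any number of mean-payoff constraints that combine individual rewards on all vertices with an arbitrary joint reward on a fixed number of vertices (Theorem 2).

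***III. The number of agents must be fixed.*** Otherwise, approximation within some absolute constant is NP-hard (Theorem 3).

The main obstacle is that a general profile is a time-dependent schedule, and the relevant time scales can be exponential in the size of the MDP. We replace each agent by a *constant* number of centrally controlled particles, so that the schedule can be optimized by one linear program. The controller sees the random outcomes of all particles, which autonomous agents cannot do. We show that this advantage is negligible if a particle can be instructed only at vertices that can be visited frequently. The proof converts sampling errors into small timing errors and then repairs the timing errors. The bounds in both steps are independent of the MDP.

**Related work.** The closest work is [Jonáš et al., 2025]. Its sequel on shortest paths [Jonáš et al., 2026] proves that $\varepsilon$-optimal finite-memory profiles exist for that objective, and gives a heuristic for autonomous agents.

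Our model is a transition-independent decentralized MDP [Becker et al., 2004], for which the finite-horizon problem is NP-complete [Goldman and Zilberstein, 2004]. Melo and Veloso [2011] study models in which interaction is confined to a few states. For submodular rewards and a finite horizon, constant-factor guarantees are known (see, e.g., [Chen et al., 2026]). Chatterjee et al. [2024] show that long-run values of unobservable MDPs are approximable under an ergodicity assumption. We know of no earlier polynomial-time approximation scheme that competes with all profiles of two autonomous agents in a general MDP under a long-run objective.

Several ingredients are borrowed. Replacing a player by many copies is the idea behind de Finetti relaxations (see, e.g., [Brandão and Harrow, 2013]). Finite populations are also compared with their fluid limits in weakly coupled MDPs (see, e.g., [Hong et al., 2026]), with constants depending on the MDP. We further use correlation devices [Bernstein et al., 2009], the recurrence argument of Kac [1947], the approximate counter of Morris [1978], and the generator of Nisan [1992].

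## 2 The Model

**MDPs.** An MDP $D=(V,E,p)$ has non-deterministic vertices, where a strategy selects an outgoing edge, and stochastic vertices, where the edge is drawn according to $p$. All input numbers are rational and written in binary. As in [Jonáš et al., 2025, Section 4], we assume that $D$ is in *normal form*, i.e., a disjoint union of strongly connected MDPs, called *components*.

**Strategy profiles.** A strategy fixes an initial vertex and makes randomized decisions based on the agent's own history. A memoryless strategy is *full* if it gives positive probability to every edge. A *profile* is a tuple of $k$ strategies executed independently.

A finite-memory strategy is *succinct* if its memory states are bit strings of polynomial length, and the distribution of the next vertex and memory state is computable in polynomial time.

**Steady-state objectives.** Let the vertices be colored. The coloring is *trivial* if every vertex has its own color. A profile *achieves* a vector $\mu$ if, almost surely and for every color $c$, the fraction of time during which some agent occupies a vertex of color $c$ converges to $\mu(c)$. An objective $\mathit{Obj}$ is *achievable* if some profile achieves a vector $\mu\ge\mathit{Obj}$.

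**Mean-payoff objectives.** Let $I\subseteq V$ be a set of *interaction vertices*. Put $[v]=v$ for $v\in I$ and $[v]=*$ otherwise. We consider finitely many payoff functions

$$r_c(v_1,\dots,v_k)=g_c([v_1],\dots,[v_k])+\sum_{i=1}^k\rho_{c,i}(v_i),$$

where $g_c$ and $\rho_{c,i}$ take values in $[0,1]$, together with thresholds $\mathit{Obj}(c)$. A profile achieves $\mu$ if the long-run average of every $r_c$ equals $\mu(c)$ almost surely. Its *shortfall* is then $\max_c(\mathit{Obj}(c)-\mu(c))$. We write $\mathit{Opt}$ for the infimum of the shortfall over all profiles that achieve some vector.

Throughout, $\|\cdot\|$ is the $L_1$ norm and distributions are row vectors.

## 3 Approximability of Multi-Agent Steady-State Synthesis

This section states the main results and the lemma on which they rest. The remaining proofs are in the Appendix.

**Theorem 1.** *Fix $k\ge1$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm which, given an MDP with the trivial coloring and an objective $\mathit{Obj}$, does one of the following:*

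- *it correctly reports that $\mathit{Obj}$ is not achievable by $k$ agents;*
- *it outputs a succinct profile for $k$ agents achieving a vector $\mu$ such that $\mu(c)\ge\mathit{Obj}(c)-\varepsilon$ for all $c$.*

*The same holds for colorings in which every color with $\mathit{Obj}(c)>\varepsilon$ has at most a fixed number of vertices.*

**Theorem 2.** *Fix $k,b\ge1$ and $\varepsilon>0$. Given an MDP and a mean-payoff objective with $|I|\le b$, one can compute in deterministic polynomial time a number $\Lambda\le\mathit{Opt}+\varepsilon$ and a succinct profile with shortfall at most $\Lambda$.*

Theorem 1 follows from Theorem 2. Discard the constraints with $\mathit{Obj}(c)\le\varepsilon$. The frequencies of all colors sum to at most $k$, so the objective is not achievable if more than $k/\varepsilon$ constraints remain. Otherwise, let $I$ consist of the vertices of the remaining colors, and let $g_c$ indicate that color $c$ is occupied. If $\Lambda>\varepsilon$, then $\mathit{Opt}>0$ and the objective is not achievable. If $\Lambda\le\varepsilon$, we output the profile.

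**Theorem 3.** *There is $\varepsilon_0>0$ such that, when $k$ is part of the input, it is NP-hard to distinguish instances where $\mathit{Obj}$ is achievable from instances where $\mathit{Obj}-\varepsilon_0$ is not. This holds for strongly connected MDPs, the trivial coloring, and unary $k$.*

To state the main lemma, we need the following notions.

**Systems.** Fix an integer $d\ge1$. A *system* has a finite set $S$ of states, some of which are called *hubs*, and a polytope $A(s)$ of actions for every state $s$. An action determines, affinely, a distribution of the next state. Every state has a *phase* in $\mathbb Z_d$, and every step increases the phase by one.

A *policy* selects one action in each state, and we also regard it as a stochastic matrix. The system is *$\delta$-recurrent* if some policy $P_0$ has an invariant distribution $y$ such that

$$y(h)\ge\delta\quad\text{and}\quad P_0^d(h,h)\ge\delta\qquad\text{for every hub }h.$$

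**Devices and flows.** A *device* is a stationary finite Markov chain $(Z_t)_{t\in\mathbb Z}$ whose states have phases increasing in the same way. It represents a public signal. We only consider pairs $(s,z)$ of equal phase.

Consider a chain on such pairs in which $z$ moves as the device does and, independently, $s$ moves by an action $a(s,z)\in A(s)$. A *flow over $Z$* is an invariant distribution $f$ of such a chain whose second marginal is the law of $Z_0$. Flows are described by linear constraints in the variables $f(s,z)$ and $f(s,z)a(s,z)$.

**Circulations.** A circulation may also move mass in time. It lives on a network with nodes $(s,t)\in S\times\mathbb Z$. From the node $(s,t)$, a mass $x_t(s)\ge0$ makes a *step* to time $t+1$ using an action $a_t(s)$. At every hub $h$, a mass $j_t(h)$ *jumps* from $(h,t+d)$ back to $(h,t)$. A negative $j_t(h)$ denotes a jump forward, and $j_t$ is zero outside the hubs. We require the balance equation

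$$x_t+j_{t-d}=x_{t-1}a_{t-1}+j_t. \tag{1}$$

We also require that $x_t$ and $j_t$ are integrable, and that $(x_t,a_t,j_t)$ is a fixed measurable function of the past $(Z_t,Z_{t-1},\dots)$. The *mass* of the circulation is $\mathbb E\|x_0\|$, and its *drift* is $\mathbb E\|j_0\|$.

**Plans.** A *plan* is a pair $(m,u)$, where $m(z)$ is a vector indexed by hubs for every device state $z$, and $u$ is a vector indexed by all states. The distance between two plans is

$$\mathbb E\|m(Z_0)-m'(Z_0)\|+\|u-u'\|.$$

The plan of a circulation is given by $m(z)(h)=\mathbb E[x_0(h)\mid Z_0=z]$ and $u=\mathbb Ex_0$. The plan of a flow $f$ is given by $m(z)(h)=f(h\mid z)$ and the first marginal of $f$.

**Lemma 1 (Resynchronization).** *There are computable constants $C,\eta_0>0$, depending only on $d$ and $\delta$, with the following property. Let $0<\eta\le\eta_0$. Suppose that a circulation in a $\delta$-recurrent system over an irreducible device has mass in $[1-\eta,1+\eta]$ and drift at most $\eta$. Then its plan is within $C\sqrt\eta$ of the plan of a flow over the same device.*

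Intuitively, an agent follows the circulation but ignores its backward jumps, and so falls behind schedule. To catch up, it moves by $P_0$ until it meets a copy of its own schedule advanced by $d$ steps. Such meetings are frequent at hubs, so the typical wait for the next one is bounded, however slowly the system mixes.

## 4 The Synthesis Algorithm

We fix a small rational $\theta>0$, eventually a small constant multiple of $\varepsilon/k$. The constants in $O(\theta)$ and $O(k\theta)$ are absolute.

**Hubs and tracks.** For every $v\in I$, compute by linear programming the largest long-run frequency with which one agent can visit $v$. Let $H$ consist of those $v$ for which it is at least $\theta/b$. We treat the other vertices of $I$ as $*$, which changes expected long-run payoffs by at most $k\theta$.

An agent in a component disjoint from $H$ now always shows $*$. In the program below, it is represented by the usual linear constraints on invariant edge frequencies. At the end, it receives a full memoryless strategy whose vertex frequencies are within $\theta$ of those computed. We omit such agents from the notation.

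In every other component, average the edge frequencies that are optimal for its vertices in $H$. Mix the result in equal proportions with the edge frequencies of the uniform strategy. This gives a full memoryless strategy $P_0$ visiting each of these vertices with frequency at least $\delta_0=\theta/(2b^2)$. Put

$$d=\lfloor2/\delta_0\rfloor!\,,\qquad \delta=\tfrac12(\delta_0/4)^d.$$

The mean return time to $h\in H$ is at most $1/\delta_0$. By Markov's inequality, $P_0^r(h,h)\ge\delta_0/4$ for some $1\le r\le2/\delta_0$. Since $r$ divides $d$, we get $P_0^d(h,h)\ge2\delta$.

Extend the component with a phase counting time modulo $d$. The result splits into strongly connected systems, called *tracks*, and an agent never leaves its track. The hubs of a track are its states over $H$. There are at most $bd$ of them, and each has invariant probability at least $\delta_0/d\ge2\delta$ under $P_0$. Hence, every track is $2\delta$-recurrent.

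In a track $G$, every state of the appropriate phase can be reached from any state in exactly $2|G|$ steps, by going through a hub and repeating a cycle of length $d$ there. We can therefore compute an integer $\tau$ with polynomially many bits such that:

> $(\ast)$ From any state, a $P_0$-walk visits a hub and afterwards meets an arbitrary prescribed sequence of states (of matching phases) within $\tau$ steps in expectation.

Choose a positive rational $\eta\le\theta$ such that $3\eta\le\eta_0$ and $C\sqrt{3\eta}\le\theta$. Then choose $\beta$ and an integer $N$ so that

$$\sqrt\beta=\frac{\eta}{10d},\qquad \frac{2bd}{\delta}\sqrt{2/N}\le\eta. \tag{2}$$

Apart from $\tau$, all these parameters are independent of $D$.

**Compressing excursions.** An *excursion* is a path from a hub to the next visit to a hub. Its length may be exponential, so we measure it with an approximate counter. Put

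$$n_0=0,\qquad \sigma_q=\max\{1,\lfloor\beta n_q\rfloor\},\qquad n_{q+1}=n_q+\sigma_q.$$

Let $Q$ be the first index with $n_Q\ge\tau/\sqrt\beta$. It is polynomial in the size of $D$.

The system $G^+$ is the track $G$ extended with a *level*, which is reset to $0$ at hubs. In every step, a level $q<Q$ increases by one with probability $1/\sigma_q$, independently of the move. At level $Q$, only the action of $P_0$ is allowed. The *outcome* of an excursion is the pair $(h',q)$ of its final hub and its final level before the reset.

Every strategy in $G^+$ ends an excursion in bounded expected time. Hence, the expected transition counts of excursions from $h$ form a polytope $A(h)$, given by polynomially many flow constraints (see [Puterman, 1994]). A point $\alpha\in A(h)$ determines linearly both the law of the outcome and the vector $\mathit{occ}(\alpha)$ of expected numbers of steps taken from the states of $G$.

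The *compressed system* $\tilde G$ consists of the hubs and of *waiting states* $(h',q,r,\varphi)$, where $1\le r\le q$ and $\varphi$ is the phase.

- At a hub $h$, an action $\alpha\in A(h)$ draws an outcome $(h',q)$ and moves to $(h',q,1,\varphi)$, where $\varphi$ is the next phase. We say that $\alpha$ is *launched*.
- A waiting state has a single action. It advances the phase and, if $r<q$, increases $r$ with probability $1/\sigma_r$.
- The state $(h',q,q,\varphi)$, where $\varphi$ is the phase of $h'$, is identified with $h'$.

Thus, $\tilde G$ has polynomial size, and decisions are made only at hubs.

Take any strategy for an excursion in $G^+$, and let $\ell$ be the random length of the excursion. Let $\tilde\ell$ be the length of the passage through $\tilde G$ with the same outcome. Then $\tilde\ell\equiv\ell\pmod d$.

**Lemma 2.** *We have $\mathbb E|\tilde\ell-\ell|\le\eta\min\{\mathbb E\ell,\mathbb E\tilde\ell\}$. Moreover, $\tilde G$ is $\delta$-recurrent.*

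**The population program.** Fix tracks $G_1,\dots,G_k$. For plans $(m^i,u^i)$ in these tracks over a common device, define

$$\mathit{val}_c=\mathbb E\,g_c\big(m^1(Z_0),\dots,m^k(Z_0)\big)+\sum_i\rho_{c,i}\cdot u^i. \tag{3}$$

Here $g_c$ is extended multilinearly, with the remaining mass $1-\|m^i\|$ placed on $*$. This expression is affine and $1$-Lipschitz in each plan.

We represent agent $i$ by $N$ particles in $\tilde G_i$. In each round, a central controller moves the $kN$ particles one at a time in a fixed order, seeing all their positions. This is an MDP with polynomially many states. Its invariant state and action frequencies are given by linear constraints, which we normalize so that the states at the beginning of a round have total frequency one.

A solution defines a stationary Markov chain $(K_t)$ of configurations at the beginning of rounds. We use the device $Z_t=(K_t,K_{t+1})$, which determines all actions taken in round $t$. The *plan of the $i$-th population* is defined as follows:

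- $m^i(Z_t)(h)$ is the fraction of its particles located at $h$ in $K_t$;
- $u^i$ is the expected sum of $\mathit{occ}(\alpha)/N$ over the actions $\alpha$ launched by its particles in one round.

For these plans, (3) is linear in the frequencies. The *population program* minimizes $\lambda$ subject to $\mathit{val}_c\ge\mathit{Obj}(c)-\lambda$ for all $c$.

**Lemma 3.** *For some choice of tracks, the optimum satisfies $\lambda\le\mathit{Opt}+O(k\theta)$.*

The next lemma says that a single agent can imitate a whole population. An *extension* of $Z$ is a device with additional coordinates that do not influence the evolution of $Z$.

**Lemma 4.** *Over every extension of $Z$, the plan of the $i$-th population is within $O(\theta)$ of the plan of a flow in $G_i$.*

**The algorithm.**

1. Solve the population program for every choice of tracks. Keep a solution with the least $\lambda$, together with its device and its $k$ plans.
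2. For $i=1,\dots,k$, do the following.
   - By linear programming, find a flow $f_i$ in $G_i$ over the current device that minimizes the largest decrease of the values (3) when its plan replaces the $i$-th plan.
   - Extend the device with $N$ *copies* of agent $i$, which use the actions of $f_i$ and independent randomness. Choose an invariant distribution under which each copy has joint law $f_i$ with the previous device.
   - Let $m^i$ be the empirical distribution of the copies on the hubs, and let $u^i$ be the first marginal of $f_i$.
3. Output the profile of Lemma 5 below.

The invariant distribution in Step 2 exists: start every copy with the required joint law and take a Cesàro limit. It can therefore be found by linear programming. Passing from the plan of $f_i$ to the plan of the copies leaves (3) unchanged, because the other plans depend only on the previous device.

It remains to eliminate the device, since autonomous agents have no shared randomness.

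**Lemma 5.** *From the result of Step 2, one can construct in polynomial time a succinct profile achieving a vector $\mu$ such that $\mu(c)\ge\mathit{val}_c-O(k\theta)$ for all $c$.*

*Proof of Theorem 2.* By Lemma 4, each iteration of Step 2 lowers the values by $O(\theta)$. By Lemma 5, the output has shortfall at most $\Lambda=\lambda+C'k\theta$ for an absolute constant $C'$. By Lemma 3, $\Lambda\le\mathit{Opt}+O(k\theta)$, which is at most $\mathit{Opt}+\varepsilon$ for a suitable $\theta$.

Since $k$ and $N$ are constants, there are polynomially many choices of tracks, and all devices and linear programs have polynomial size. ∎

## Conclusions

For a fixed number of agents, steady-state objectives on vertices can be approximated against all history-dependent profiles in polynomial time. The degree of our polynomial grows very quickly with $k$ and $1/\varepsilon$, so the scheme is not a practical replacement for existing heuristics.

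The error is additive in the $L_\infty$ norm, as in the notion of approximation used by Jonáš et al. [2025]. We do not obtain a relative guarantee for thresholds below $\varepsilon$. Whether $(1-\varepsilon)\mathit{Obj}$ can always be achieved in polynomial time, for an achievable $\mathit{Obj}$, remains open.

## A Proofs for Section 3

### A.1 A Proof of Lemma 1

In this proof, the constants in $O(\cdot)$ depend only on $d$ and $\delta$.

**Loops.** Let $P$ be a policy with an invariant distribution that gives a hub $h$ probability at least $\delta/2$. The *$P$-loop* at $(h,t)$ sends a unit of mass from $(h,t)$ along $P$ until its first return to $h$, and then back to $(h,t)$ by jumps. This is possible because the return time is a multiple of $d$.

The loop satisfies (1). By Kac's formula, the mean return time is at most $2/\delta$, which bounds the total weight of both its steps and its jumps. The loop contributes one unit with action $P(h)$ to $x_t(h)$ and one unit to $j_t(h)$. It contributes nothing to $x_r$ and $j_r$ for $r<t$. Consequently, adding loops whose weights are a fixed integrable function of the past preserves the requirements on a circulation.

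Add the $P_0$-loop with weight $\max\{0,-j_t(h)\}$ at every $(h,t)$. This changes the mass, the drift, and the plan by $O(\eta)$. We may thus assume that $j_t\ge0$.

**The walker.** Let $o_t=x_t+j_{t-d}$ be the vector of outflows at time $t$, and let $\kappa=\mathbb E\|o_0\|=1+O(\eta)$. Choose a trajectory of the device and a state $s$ with density $o_0(s)/\kappa$. A *walker* starts at $(s,0)$ and makes $n\ge d$ moves. Each move is a step or a jump, chosen in proportion to its weight.

By (1) and stationarity, the walker's state together with the trajectory seen from its current time has the same law after every move. Hence, the expected number of jumps is $O(\eta n)$. The expected number of steps taken from $s$ while the device, at the walker's time, is in $z$ equals

$$\frac n\kappa\,\mathbb E[x_0(s);\,Z_0=z]. \tag{4}$$

Let $X_0,\dots,X_{\nu-1}$, where $\nu\le n$, be the states from which the walker takes its steps. Let $\mathcal F_i$ be the information available just before step $i$ is drawn. It consists of the walker's history and the trajectory of the device up to the latest time the walker has visited.

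**Most visits to hubs are good.** Let $(Y_i)$ be an independent stationary $P_0$-chain with distribution $y$. For $i<\nu$, put

$$R_i=\min\{r\ge d:\ i+r\ge\nu\ \text{ or }\ Y_{i+r}=X_{i+r}\}.$$

List the indices $i<\nu$ with $Y_i=X_i$ in increasing order, followed by $\nu,\nu+1,\dots$. For a listed $i<\nu$, the value $R_i$ is at most the distance from $i$ to the $d$-th next entry. Therefore,

$$\sum_{i<\nu}R_i\,\mathbf 1\{Y_i=X_i\}\le d(\nu+d)\le2dn. \tag{5}$$

If $X_i$ is a hub, define $L_i=\mathbb E[R_i\mid\mathcal F_i,\ Y_{i+d}=X_i]$. Since $R_i$ depends on $Y$ only from index $i+d$ on,

$$\mathbb E\big[R_i\mathbf 1\{Y_i=X_i\}\mid\mathcal F_i\big]\ \ge\ y(X_i)\,P_0^d(X_i,X_i)\,L_i\ \ge\ \delta^2L_i.$$

Call such an index *good* if $L_i\le\eta^{-1/2}$, and *bad* otherwise. By (5), the expected number of bad indices is at most $2dn\sqrt\eta/\delta^2$.

**The agent.** A real agent simulates the walker. It performs the walker's steps as its own and spends no time on jumps. The real time then exceeds the walker's time by a *lag*, which is a non-negative multiple of $d$.

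Whenever the lag is positive at a good index $i$, the agent performs a *skip*. It first simulates $d$ steps of the walker, with the intervening jumps, without moving. Then it moves by $P_0$ and independently simulates one walker step for each of its own. The skip ends when the two positions coincide or the walker has finished. The agent stops when the walker does.

The walker's law is unaffected by skips. The lag never becomes negative, so the agent never reads the future of the device. Given everything the agent has used so far, a skip started at $i$ covers at most $L_i\le\eta^{-1/2}$ walker steps in expectation, and no more real steps than that.

Every jump adds $d$ to the lag and every skip removes $d$, so there are at most as many skips as jumps. The skips thus cover $O(n\sqrt\eta)$ steps in expectation.

Outside skips, the agent and the walker step from the same states. At good indices outside skips, the lag is zero, so they also see the same state of the device.

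Let $f_n(s,z)$ be the expected number of real steps taken from $(s,z)$, divided by $n$. Compare it with (4) divided by $n$. The preceding estimates show that the two vectors differ by $O(\sqrt\eta)$ in $L_1$ on the pairs whose state is a hub, and that their first marginals also differ by $O(\sqrt\eta)$.

The initial density depends only on the past, so the device keeps its transition probabilities after time $0$. Hence, $f_n$ with the averaged actions satisfies the invariance equations up to $O(1/n)$. A limit point is an invariant measure of total mass $1-O(\sqrt\eta)$, which is positive if $\eta_0$ is small. Since the device is irreducible, normalizing this measure gives the required flow. ∎

### A.2 A Proof of Theorem 3

Petrank [1994] proved that there is $\gamma>0$ for which the following is NP-hard. Given triples covering a set of $n$ elements, distinguish the case where there are $n/3$ disjoint triples from the case where there are at most $(1-\gamma)n/3$.

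Our MDP has a non-deterministic root with an edge to every triple. A triple is a stochastic vertex leading to a uniformly random one of its elements, and every element leads back to the root. Put $k=n$. Let $\mathit{Obj}$ be $1/3$ on the elements and $0$ elsewhere. The MDP has period three, so the agents form three groups according to their initial cyclic class.

If there are $n/3$ disjoint triples, assign to each of them one agent from each group. This profile achieves $\mathit{Obj}$.

In the other case, consider a time when a group of $m$ agents is on the elements, and condition on the triples they chose. If an element $e$ belongs to $m_e$ of these triples, the expected number of occupied elements is

$$\sum_e\big(1-(2/3)^{m_e}\big)\le\frac m3-\frac19\sum_e\max\{0,m_e-1\}.$$

Deleting at most $\sum_e\max\{0,m_e-1\}$ triples leaves a disjoint family. Some group has $m\ge n/3$, and for this group the last sum is at least $\gamma n/3$. The frequencies of the elements therefore sum to at most $n/3-\gamma n/81$. Any $\varepsilon_0<\gamma/81$ suffices. ∎

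## B Proofs for Section 4

### B.1 A Proof of Lemma 2

Let $q(t)$ be the level after $t$ steps of the excursion. Let $\ell'$ be the minimum of $\ell$ and the time at which level $Q$ is reached, and write $q=q(\ell')$ for the final level.

The process $M_t=n_{q(t)}-t$, stopped at $\ell'$, is a martingale with bounded increments. Hence, $\mathbb En_q=\mathbb E\ell'$. An increment has conditional variance $\sigma_{q(t)}-1\le\beta n_{q(t)}$, so the predictable quadratic variation satisfies $\langle M\rangle_\infty\le\beta\ell'n_q$.

Every square-integrable martingale starting at zero satisfies $\mathbb E\sup_t|M_t|\le3\,\mathbb E\sqrt{\langle M\rangle_\infty}$ [Durrett, 2019, Section 4.5]. Together with the Cauchy–Schwarz inequality, this gives

$$\mathbb E|n_q-\ell'|\le3\sqrt\beta\,\mathbb E\ell'.$$

By $(\ast)$ and Markov's inequality,

$$\mathbb E(\ell-\ell')\le\tau\,\mathbb P(q=Q)\le\tau\,\mathbb E\ell'/n_Q\le\sqrt\beta\,\mathbb E\ell'.$$

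Let $\ell''$ be the time at which the waiting coordinate $r$ reaches $q$. Given the excursion, $\ell''$ is a sum of independent geometric variables with means $\sigma_0,\dots,\sigma_{q-1}$. Its mean is $n_q$ and its variance is at most $\beta n_q^2$. Thus, $\mathbb E|\ell''-n_q|\le\sqrt\beta\,\mathbb E\ell'$.

Adding the three bounds gives $\mathbb E|\ell''-\ell|\le5\sqrt\beta\,\mathbb E\ell$. The length $\tilde\ell$ is the least integer that is at least $\ell''$ and congruent to $\ell$ modulo $d$, so $|\tilde\ell-\ell|\le d|\ell''-\ell|$. By (2), $\mathbb E|\tilde\ell-\ell|\le\frac\eta2\mathbb E\ell$. This implies $\mathbb E\tilde\ell\ge\frac12\mathbb E\ell$ and proves the first claim.

Let $\tilde P_0$ be the policy in $\tilde G$ that launches the excursions of $P_0$. The two policies induce the same chain on successive hubs, and mean excursion lengths grow by a factor of at most $1+\eta\le2$. So $\tilde P_0$ has an invariant distribution $\tilde y$ with $\tilde y(h)\ge\delta$ for all hubs.

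Finally, the counter is exact during the first $d$ steps, so $\tilde\ell=\ell$ whenever $\ell\le d$. Hence, $\tilde P_0^d(h,h)\ge P_0^d(h,h)\ge\delta$. ∎

### B.2 A Proof of Lemma 3

Take any profile achieving a vector $\mu$, and let $G_1,\dots,G_k$ be the tracks of its agents. Let $T\ge\tau/\theta$ be a large multiple of $d$, and use a counter modulo $T$ as the device.

The distributions of agent $i$ at times $0,\dots,T-1$ define a plan: $m^i(t)$ is the distribution at time $t$ restricted to hubs, and $u^i$ is the average distribution. By independence and bounded convergence, these plans have $\mathit{val}_c\ge\mu(c)-O(k\theta)$ when $T$ is large. We transform each of them in two steps.

**A flow in $G^+$.** In every block of $T$ steps, the agent simulates a fresh copy of the first $T$ steps of its strategy. At the start of each block, and whenever level $Q$ is reached, it begins a repair. During a repair, it moves by $P_0$, independently of the copy, until it has visited a hub and then met the copy. At other times, it moves together with the copy.

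The expected increase of $n_q$ in one step is at most one. Hence, level $Q$ is reached at an expected rate of at most $1/n_Q$. By $(\ast)$, repairs take an expected fraction of time at most $\tau/T+\tau/n_Q\le2\theta$.

A limit point of the expected frequencies is a flow in $G^+$ over the counter. After forgetting levels, its plan is within $O(\theta)$ of the original plan.

**A flow in $\tilde G$.** For each hub and counter value, this flow determines a strategy for the next excursion, and hence an action of $\tilde G$. Launch these actions in $\tilde G$ with the same masses. When a passage launched at time $t$ ends at time $t+\tilde\ell$, carry its mass to time $t+\ell$ by jumps.

The arrivals at all hubs are then the same as before, so (1) holds. By Lemma 2, this circulation has mass within $\eta$ of one and drift at most $\eta$.

To keep track of the launched actions, give each of them a separate copy of the waiting states. Do the same for the actions of $\tilde P_0$, and allow mixtures of these finitely many actions at the hubs. This system is $\delta$-recurrent, so Lemma 1 gives a flow whose plan is within $\theta$ of that of the circulation.

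Let $\Delta_\alpha$ be the resulting change in the rate at which $\alpha$ is launched. The waiting states belonging to $\alpha$ have total mass equal to this rate times $\mathbb E\tilde\ell_\alpha-1$. Hence, $\sum_\alpha|\Delta_\alpha|(\mathbb E\tilde\ell_\alpha-1)\le\theta$. Since $\sum_\alpha|\Delta_\alpha|\le2$, Lemma 2 yields

$$\sum_\alpha|\Delta_\alpha|(\mathbb E\ell_\alpha-1)\le(1+\eta)\theta+2\eta.$$

The part of $\mathit{occ}(\alpha)$ outside the hubs has norm $\mathbb E\ell_\alpha-1$. So both the occupation of the hubs and the rate-weighted sum of the vectors $\mathit{occ}(\alpha)$ change by $O(\theta)$. Merging the copies of the waiting states gives a flow in $\tilde G$.

**The populations.** For every $i$, let $N$ particles follow the flow in $\tilde G_i$, with all particles independent given the counter. Forgetting the counter, except for its phase, gives a feasible solution of the population program. By multilinearity and independence, its values are at least $\mu(c)-O(k\theta)$. The lemma follows by choosing a profile with shortfall at most $\mathit{Opt}+\theta$. ∎

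### B.3 A Proof of Lemma 4

We may assume that the extended device is irreducible. Otherwise, we treat its recurrent classes separately and mix the resulting flows. Conditioning on a class does not change the transition probabilities.

Let $m_t$ be the empirical distribution of the $i$-th population on all states of $\tilde G=\tilde G_i$. Let $a_t(s)$ be the average action of its particles at $s$ in round $t$. Write

$$m_{t+1}=m_ta_t+\xi_{t+1}.$$

The *sampling error* $\xi_{t+1}$ is an average of $N$ terms, one for each particle. Taken in the order of the moves, over all rounds, these terms are martingale differences.

**Propagating the error.** Put $\bar m=\mathbb Em_0$ and $w=\bar m+\tilde y$. Define a policy $P$ by

$$w(s)P(s)=\mathbb E[m_0(s)a_0(s)]+\tilde y(s)\tilde P_0(s),$$

choosing $P(s)$ arbitrarily if $w(s)=0$. Then $w/2$ is an invariant distribution of $P$, and it gives every hub probability at least $\delta/2$.

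Let $\psi$ be a function on the states. We bound the variance of $\psi$ after a move from $s$ by its second moment about $P\psi(s)$. This gives

$$\mathbb E(\xi_t\cdot\psi)^2\le\frac1N\sum_{s,s'}w(s)P(s,s')\big(\psi(s')-P\psi(s)\big)^2=\frac1N\big(w\cdot\psi^2-w\cdot(P\psi)^2\big). \tag{6}$$

Define

$$e_t=\sum_{n\ge0}\xi_{t-n}P^n.$$

The matrix $P$ is deterministic, so the terms of each coordinate of this series are orthogonal. Apply (6) to $\psi=P^n\mathbf 1_s$ and sum over $n$. The sum telescopes. Hence, the series converges in $L_2$, and

$$\mathbb E\,e_t(s)^2\le w(s)/N\le2/N\qquad\text{for every }s. \tag{7}$$

Since $e_{t+1}=e_tP+\xi_{t+1}$, we have

$$m_{t+1}-e_{t+1}=m_ta_t-e_tP.$$

Thus, the mass $m_t$ moving by $a_t$, together with the signed mass $-e_t$ moving by $P$, satisfies (1) without jumps. Both are functions of the past of the device.

**Removing negative mass.** At every hub node $(h,t)$, add the $P$-loop of Section A.1 with weight $\max\{0,e_t(h)\}$. The steps leaving $(h,t)$ now consist of the mass $m_t(h)$ with action $a_t(h)$ and a non-negative mass with action $P(h)$.

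The masses $x_t$ in waiting states are then non-negative too. To see this, let $W$ be the transition matrix restricted to waiting states, which does not depend on any choice. Let $v$ be the expected negative part of $x_0$ on these states. The inflow from hubs is non-negative, so $v\le vW$ by stationarity. Since $W^n\to0$, we get $v=0$.

We have obtained a circulation in $\tilde G$. By (2) and (7), its mass lies in $[1,1+\eta]$ and its drift is at most $\eta$.

**Returning to $G$.** Because $W^n\to0$, the steps of this circulation are exactly those of the passages launched at hubs. Replace every launched action $\alpha$ by the excursion of the memoryless strategy in $G^+$ with transition counts $\alpha$, and forget the levels. Carry the arriving mass from time $t+\ell$ to time $t+\tilde\ell$ by jumps.

Equation (1) is preserved. A launch at time $t$ affects only the quantities indexed by times at least $t$, so these remain functions of the past. By Lemma 2, the result is a circulation in $G$ with mass within $3\eta$ of one and drift at most $3\eta$.

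Let $(m',u')$ be its plan, and let $(m^i,u^i)$ be the plan of the population. All launches of the population have been retained, so $m'\ge m^i$ and $u'\ge u^i$. Stationarity of the population means that its launch rates, weighted by $\mathbb E\tilde\ell$, sum to one. Lemma 2 therefore gives $\|u^i\|\ge1-\eta$, and hence $\|u'-u^i\|\le4\eta$.

The quantity $\mathbb E\|m'-m^i\|$ is the part of this norm on the hubs, so the two plans are within $8\eta$. Lemma 1 now gives a flow whose plan is within $8\eta+\theta$ of $(m^i,u^i)$. ∎

### B.4 A Proof of Lemma 5

Let $B\ge2\tau/\theta$ be a multiple of $d$ with polynomially many bits. We divide time into blocks of length $B$.

**One block with a shared signal.** Start the final device from its invariant distribution conditioned on phase $0$. For each $i$, start a *virtual agent* at the position of a uniformly chosen copy of agent $i$. Let it use the actions of $f_i$ with fresh private randomness.

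Given the trajectory of the device, the virtual agents are independent. Let $p^i_t$ be the conditional distribution of the $i$-th one at time $t$.

Condition now only on the initial state and on the trajectory of the part of the device that $f_i$ reads. The $N$ copies of agent $i$ are then independent, and their empirical distribution at time $t$ has mean $p^i_t$. Hence,

$$\mathbb E\,|p^i_t(h)-m^i(Z_t)(h)|\le N^{-1/2}\qquad\text{for every hub }h.$$

Moreover, the average of $\mathbb Ep^i_t$ over the block is $u^i$. By (2), the expected average payoffs of the virtual agents are within $O(k\theta)$ of the values (3).

**Removing shared randomness.** The initial state and each transition of the device can be sampled from $\omega$ random bits, where $\omega$ is polynomial, with total error at most $\theta$ over the block. Fix the private randomness and a time $t<B$. The positions of the virtual agents at time $t$ are then computed from the sampled strings by a read-once branching program. Its width $J$ is polynomial, because it stores only these positions and the state of the device.

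The generator of Nisan [1992] produces $B$ strings of $\omega$ bits from a seed of length $O(\log B\cdot(\omega+\log(JB/\theta)))$. For every such program, it changes the distribution of the final state by at most $\theta$ in total variation. Each string is computable in polynomial time from the seed and its index.

Every agent keeps a deterministic counter that cycles through *all* seeds, using one seed per block. From this counter, each agent computes the same trajectory of the device and simulates its own virtual agent. Averaged over a full cycle of seeds, the expected payoffs change by $O(k\theta)$.

**The real agents.** Agent $i$ starts at any state of $G_i$ with phase $0$. In every block, it moves by $P_0$ until it meets its virtual agent, and then moves together with it. By $(\ast)$, this changes the expected payoffs by $O(k\tau/B)=O(k\theta)$.

The agent stores a seed, a position within the block, a state of the device, and a virtual position. Its strategy is therefore succinct.

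Finally, the long-run payoffs are almost surely constant. Whatever its starting position and the path of its virtual agent, a real agent meets the virtual one within a block with probability at least $1/2$. The virtual agent is initialized afresh in every block. Hence, the real agent's positions at the ends of seed cycles form a Markov chain with a single recurrent class, and this class is aperiodic.

The same holds for an omitted agent with a full memoryless strategy, when sampled at multiples of its period. The product of these independent chains, sampled at a common period, has a single recurrent class. By the ergodic theorem, the profile achieves the vector of its expected long-run payoffs. Restoring the vertices of $I\setminus H$ changes this vector by at most $k\theta$ in each coordinate. ∎
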